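\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\allowdisplaybreaks

\begin{document}

\title{Preloading the Plant: The High-SNR Pareto Boundary of Joint Communication and Control for Weakly Correlated Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trade-off between communication delay and control variance is studied over all causal strategies for a multi-antenna base station that serves one data user and one unstable scalar plant. One downlink symbol per control interval, ideal state reporting, and no feedback from the data user are assumed. A linear scheme is first constructed that steers the plant, ahead of time, to an offset which the leakage of the coming data symbols removes. At every signal-to-noise ratio (SNR), it multiplies the data SNR of zero-forcing by $1/(1-\lambda\rho)$, where $\rho$ is the squared channel correlation and $\lambda$ is the ratio of the least stabilizing control SNR to the targeted one. A converse is then proved for arbitrary nonlinear strategies with memory. At high SNR, with bounded variance and a fixed ratio of the two SNR targets, the scheme uses the minimum power up to a fraction $e^{-\Omega(1/\sqrt\rho)}$ as $\rho\to0$. In this regime the Pareto boundary is therefore determined to all orders in $\rho$. The attainable share of the saving offered by dirty-paper coding against the data signal is $1-\sigma_w^2/V$, where $V$ is the state variance and $\sigma_w^2$ is the disturbance variance.
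\end{abstract}

\begin{IEEEkeywords}
Converse bound, dirty-paper coding, joint design of communication and control (JDCC), Pareto boundary.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{ireless} networks are increasingly asked to close control loops while they carry data. When one base station (BS) does both, the two signals compete for power and interfere with each other. Gan, Ouyang, and Liu \cite{gan} modeled this joint design of communication and control (JDCC) for a communication user (CU) and a controllable device (CD). They obtained the Pareto boundary of transmission delay and steady-state variance over all pairs of beams, with each receiver treating the other signal as noise.

This paper asks how far that boundary can be moved by arbitrary strategies. Broadcast-channel theory does not answer the question, because a control signal differs from a message in two ways. It must respond at once to a disturbance that has only just occurred, which restricts coding. It also acts on a plant with memory, into which the BS can write.

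\subsection{Prior Works}

\subsubsection{Communication-Centric Works}
Dirty-paper coding (DPC) \cite{costa} attains the capacity region of the multi-antenna Gaussian broadcast channel \cite{wss}, and it keeps a fixed power advantage over zero-forcing (ZF) at high SNR \cite{lee}. Causal and zero-delay precoding against known interference were studied for a single link in \cite{esz,vgt}. The work closest to our construction is that of Merhav and Weissman \cite{mw}, who precancel future interference inside a Schalkwijk--Kailath feedback code. Liu and Elia \cite{le} treated the same channel with control-theoretic tools. We borrow this precancellation idea. In those works only the final decoding decision matters. Here the precancellation term becomes part of a physical state, and its variance must be paid for.

\subsubsection{Control-Centric Works}
The information rate needed to hold a Gaussian plant at a given variance is known, and linear coding attains it over a scalar Gaussian link \cite{tsm,kh}. Combining this rate with a broadcast converse gives an outer bound for JDCC. Such a bound regards the control signal as a message, so it cannot exclude any part of the DPC gain.

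\subsubsection{JDCC-Related Works}
The framework of \cite{gan} has been extended to several users and vector plants \cite{jiang} and to pinching antennas \cite{pinch}. These works optimize within a prescribed transmission architecture. We know of no earlier converse that separates the JDCC boundary from the DPC boundary.

\subsection{Motivations and Contributions}
Let $p_U$ and $p_D$ be the powers that the CU and the CD would need if served alone, and let $\rho$ be their squared channel correlation. At high SNR, the boundary of \cite{gan} requires the power $(p_U+p_D)/(1-\rho)$. If control were a message, DPC against the data signal would remove $\rho p_U$ from the numerator. The available bounds thus disagree already at first order in $\rho$. For one downlink symbol per control interval, ideal state reporting, and no CU feedback, we obtain the following results.
\begin{itemize}
\item We construct a linear \emph{preloading} scheme whose stability condition does not involve the data leakage. At every SNR it removes $\lambda\rho p_U$ from the numerator, where $\lambda$ is explicit and approaches $1-\sigma_w^2/V$ at high SNR.
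\item We prove that, at high SNR with bounded variance and fixed $p_U/p_D$, no causal strategy saves more than a further fraction $e^{-\Omega(1/\sqrt\rho)}$ of the power as $\rho\to0$. This is the main result. Its proof shows that the only efficient way to correlate the two received signals is through the plant state.
\item We show that, for any $\rho$ with $p_D\le(1-\rho)p_U$, preloading collects at least the fraction $1-\sigma_w^2/V$ of the largest possible high-SNR saving.
\end{itemize}

\subsection{Organization and Notations}
Section~\ref{sec:model} defines the problem, Section~\ref{sec:pre} gives the scheme, and Section~\ref{sec:conv} gives the converse. Sections~\ref{sec:num} and~\ref{sec:end} contain numerical values and conclusions. The longer proofs are in the appendices.

\emph{Notation}: We write $\langle y,z\rangle=\mathrm{Re}(y\bar z)$, $(t)_+=\max(t,0)$, and $y^n=(y_0,\dots,y_n)$. Information is measured in nats, and $H$ is discrete entropy. The symbol $h$ denotes differential entropy \emph{minus} $\ln(\pi e)$ per complex coordinate, so that $h(X)\le\ln\E|X|^2$.

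\section{System Model and Performance Metrics}\label{sec:model}

\subsection{JDCC System Model}
The plant and the downlink of the $M$-antenna BS, $M\ge2$, are
\begin{equation}
x_{n+1}=ax_n+u_n+w_n,\qquad y_{k,n}=\mathbf h_k^H\mathbf s_n+z_{k,n},\quad k\in\{U,D\},
\end{equation}
where $|a|>1$. The variables $x_0$, $w_n$, $z_{U,n}$, $z_{D,n}$ are independent $\CN(0,1)$. This is the model of \cite{gan} with $\alpha_{\rm dn}=1$ and an ideal uplink, scaled so that $b=\sigma_w^2=\sigma_{\rm dn}^2=1$. The channels are fixed and known, and
\[
\rho=\frac{|\mathbf h_U^H\mathbf h_D|^2}{\|\mathbf h_U\|^2\|\mathbf h_D\|^2}\in(0,1).
\]
After a phase rotation, $\mathbf h_U^H\mathbf h_D>0$. Put $g_k=\mathbf h_k^H\mathbf s/\|\mathbf h_k\|$. Inverting the Gram matrix of the normalized channels gives
\begin{equation}\label{eq:gram}
(1-\rho)\|\mathbf s\|^2\ge|g_U|^2+|g_D|^2-2\sqrt\rho\,\langle g_U,g_D\rangle .
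\end{equation}
Every pair $(g_U,g_D)$ is produced by a vector $\mathbf s$ that attains equality. Hence power is saved by correlating the two received signals.

\subsection{Admissible Strategies and Metrics}
A strategy of length $N$ uses a uniform message $m$ and a random seed $\Omega$ known to all terminals. Both are independent of each other and of the noises.
\begin{itemize}
\item The BS chooses $\mathbf s_n$ as any function of $(\Omega,m,x^n,y_D^{n-1})$.
\item The actuator chooses $u_n$ as any function of $(\Omega,y_D^n)$.
\item The CU decodes $m$ from $(\Omega,y_U^{N-1})$. Its outputs are not fed back.
\end{itemize}

As in \cite{gan}, the delay $\tau_U$ for a payload $Q_U$ and the variance $V>1$ are described by two targets $\gamma_U>0$ and $\gamma_D>|a|^2-1$:
\begin{equation}\label{eq:targets}
\tau_U=\frac{Q_U}{B_{\rm dn}\log_2(1+\gamma_U)},\qquad V=\frac{1+\gamma_D}{1+\gamma_D-|a|^2}.
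\end{equation}
A power $P$ is \emph{achievable} if some sequence of strategies with $N\to\infty$ has the following properties. Its rate tends to $\ln(1+\gamma_U)$ and its error probability tends to zero. The moments $\E\|\mathbf s_n\|^2$, $n<N$, and $\E|x_n|^2$, $n\le N$, are bounded uniformly in $n$ and $N$. Their time averages have upper limits at most $P$ and $V$, respectively. The infimum $P^\star$ of the achievable powers describes the Pareto boundary over all causal strategies.

We use the parameters
\begin{equation}
p_k=\frac{\gamma_k}{\|\mathbf h_k\|^2},\qquad
\theta=1-\frac1V=\frac{|a|^2}{1+\gamma_D},\qquad
\lambda=\frac{|a|^2-1}{\gamma_D}.
\end{equation}
They satisfy $0\le\theta-\lambda\le1/\gamma_D$.

\subsection{The Beamforming Boundary}
Let $P_{\rm bf}$ be the least value of $\|\mathbf w_U\|^2+\|\mathbf w_D\|^2$ for which the two signal-to-interference-plus-noise ratios (SINRs) reach $\gamma_U$ and $\gamma_D$. It describes the boundary of \cite[Theorem~2]{gan}. We recall why ZF attains it at high SNR.

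\begin{lemma}\label{lem:bf}
$(1-\gamma_U^{-1/2}-\gamma_D^{-1/2})(p_U+p_D)\le(1-\rho)P_{\rm bf}\le p_U+p_D$.
\end{lemma}
\begin{IEEEproof}
ZF gives the upper bound. Let $g_{kl}=\mathbf h_k^H\mathbf w_l/\|\mathbf h_k\|$. The SINR constraints imply $|g_{kk}|^2\ge p_k$ and $|g_{kl}|\le|g_{kk}|/\sqrt{\gamma_k}$ for $l\ne k$. Apply \eqref{eq:gram} to both beams and use $2|g_{UU}g_{DD}|\le|g_{UU}|^2+|g_{DD}|^2$.
\end{IEEEproof}

\section{Performance Region Under Preloading}\label{sec:pre}

The data signal that leaks to the CD acts as an unintended control input, which the BS knows in advance. The BS can therefore leave an offset in the plant that this input will cancel. The offset adds to the state variance, but no control power is spent on removing it.

\begin{theorem}[Variance Under Preloading]\label{thm:pre}
For beams $\mathbf w_D,\mathbf w_U$, let $\gamma=|\mathbf h_D^H\mathbf w_D|^2$ and $\iota=|\mathbf h_D^H\mathbf w_U|^2$. If $1+\gamma>|a|^2$, then the power $\|\mathbf w_D\|^2+\|\mathbf w_U\|^2$ is achievable with
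\begin{equation}\label{eq:Vpre}
\gamma_U=\frac{|\mathbf h_U^H\mathbf w_U|^2}{1+|\mathbf h_U^H\mathbf w_D|^2},\qquad
V=\frac{1+\gamma}{1+\gamma-|a|^2}\left(1+\frac{\gamma\iota}{(1+\gamma)^2}\,\frac{|a|^2}{|a|^2-1}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:pre}.
\end{IEEEproof}

For the same beams, treating the leakage as noise stabilizes the plant only if $1+\gamma/(1+\iota)>|a|^2$. Under preloading the leakage is absent from the condition, although the actuator remains a fixed scalar gain.

\begin{corollary}[Closed-Form Region]\label{cor:pre}
At every SNR,
\begin{equation}\label{eq:Ppre}
P^\star\le P_{\rm pre}\triangleq\frac{p_D+(1-\lambda\rho)p_U}{1-\rho}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Take equality in \eqref{eq:gram}, with $(g_U,g_D)=(\sqrt{p_U},\lambda\sqrt{\rho p_U})$ for $\mathbf w_U$ and $g_U=0$ for $\mathbf w_D$. Scale $\mathbf w_D$ so that $\gamma=\gamma_D+(1/\lambda-1)\iota$. Since $\gamma/(1+\gamma)\le1$, the variance in \eqref{eq:Vpre} is at most $1/(1-\theta)$ whenever
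\[
\theta(1+\gamma)\ge\theta(1+\gamma_D)+(1-\theta)\frac{|a|^2}{|a|^2-1}\,\iota .
\]
Our choice of $\gamma$ gives equality here. The total power, multiplied by $1-\rho$, is
\[
p_U(1+\lambda^2\rho-2\lambda\rho)+p_D+(1/\lambda-1)\lambda^2\rho p_U=p_D+(1-\lambda\rho)p_U .
\]
\end{IEEEproof}

\begin{remark}
For given power and variance, \eqref{eq:Ppre} multiplies the ZF value of $\gamma_U$ by $1/(1-\lambda\rho)$. The data beam combines the maximum-ratio and ZF beams of equal CU gain, with weights $\lambda$ and $1-\lambda$. Setting $\lambda=1$ in \eqref{eq:Ppre} gives the power of DPC against the data signal.
\end{remark}

\section{Pareto Boundary Over All Causal Strategies}\label{sec:conv}

\subsection{Main Result}
By the \emph{high-SNR limit} we mean any sequence of problems in which the channels and $\gamma_U/\gamma_D$ are fixed, $\gamma_D\to\infty$, and $V$ stays bounded. The coefficient $a$ may vary. By \eqref{eq:targets}, a fixed plant gives $V\to1$, whereas a fixed $V>1$ corresponds to increasingly unstable plants. Put
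\[
p_{\min}=\min(p_U,p_D),\qquad \chi=\rho\,\frac{\max(p_U,p_D)}{p_{\min}} .
\]

\begin{theorem}[Converse]\label{thm:conv}
The following hold in the high-SNR limit, with $c_0=1/432$.
\begin{enumerate}
\item If $\chi\le c_0^2$, then
\begin{equation}\label{eq:main}
(1-\rho)P^\star\ge p_D+(1-\theta\rho)p_U-p_{\min}\bigl(e^{-c_0/\sqrt\chi}+o(1)\bigr).
\end{equation}
\item If $p_D\le(1-\rho)p_U$, then $(1-\rho)P^\star\ge p_D+(1-\rho)p_U-o(p_{\min})$.
\end{enumerate}
\end{theorem}

Part~1 is the new bound. Part~2 is a cut-set bound, included because it applies when $\rho$ is not small. Together with Lemma~\ref{lem:bf} and Corollary~\ref{cor:pre}, they show how far the boundary of \cite{gan} can be improved.

\begin{corollary}[Largest Possible Saving]\label{cor:save}
Suppose that $V\to v$ in the high-SNR limit. Let $\eta$ be any limit point of $1-P^\star/P_{\rm bf}$, and let $\eta_{\rm dpc}=\rho p_U/(p_U+p_D)$. Then $\eta\ge(1-1/v)\eta_{\rm dpc}$. If $\chi\le c_0^2$, then
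\begin{equation}
0\le\eta-\Bigl(1-\frac1v\Bigr)\eta_{\rm dpc}\le\tfrac12e^{-c_0/\sqrt\chi}.
\end{equation}
If $p_D\le(1-\rho)p_U$, then $\eta\le\eta_{\rm dpc}$.
\end{corollary}

\begin{remark}
For fixed $p_U/p_D$, the remainder is smaller than every power of $\rho$. In particular, a fixed plant has $v=1$, and the high-SNR boundary of \cite{gan} is then optimal to all orders in $\rho$. The constant $c_0$ is not optimized, and part~1 should be read as an asymptotic statement. The converse also holds for a noisy uplink, which a BS that knows the state can simulate.
\end{remark}

\subsection{Reduction to a Correlation Bound}
For each problem in the sequence, take strategies that achieve a power $P\le P^\star+1$. Let $T$ be uniform on $\{0,\dots,N-2\}$ and independent of everything else. Define the histories
\[
J=(T,\Omega,y_D^{T-1}),\qquad K=(T,\Omega,y_U^{T-1}),\qquad W=(J,m,x^{T-1}),
\]
and the current variables
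\[
x=x_T,\quad \mathbf s=\mathbf s_T,\quad
Y=\frac{y_{U,T}}{\sqrt{\mu_U(1+\gamma_U)}},\quad Z=\frac{y_{D,T}}{\sqrt{\mu_D(1+\gamma_D)}} .
\]
A superscript $+$ replaces $T$ by $T+1$. Thus $J^+=(J,Z)$, $K^+=(K,Y)$, and $W^+=(W,x,Z)$. The constants $\mu_U,\mu_D$ are chosen so that $\E|Y^+|^2=\E|Z^+|^2=1$. The noises in $Y$ and $Z$ then have entropies
\begin{equation}\label{eq:noise}
n_k=-\ln\mu_k-\ln(1+\gamma_k),\qquad k\in\{U,D\}.
\end{equation}
The input $\mathbf s$ is a function of $(W,x)$. The state $x$ is a function of $W$ plus an independent $\CN(0,1)$ variable.

Limits are taken in the following order: $N\to\infty$, then $\gamma_D\to\infty$, then $\ell\to0$, where $\ell$ is a grid size used in Appendix~\ref{app:key}. We write $A\preceq B$ for $A\le B+o(1)$. For a fixed problem and fixed $\ell$, the per-interval moments and entropies used below are bounded uniformly in time. Shifting a time average from $T$ to $T+1$ therefore changes it by $O(1/N)$.

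Let $c=\E\langle Y^+,Z^+\rangle$. The right side of \eqref{eq:gram} is at least $(1-\sqrt\rho)(|g_U|^2+|g_D|^2)$, and $P\le P_{\rm pre}+1$. Hence $\mu_U$ and $\mu_D$ stay bounded. Taking expectations in \eqref{eq:gram} now gives
\begin{equation}\label{eq:power}
(1-\rho)P\ge p_U\mu_U+p_D\mu_D-2c\sqrt{\rho p_Up_D\mu_U\mu_D}-o(p_{\min}).
\end{equation}
It remains to bound $c$ in terms of the received energies $\mu_U$ and $\mu_D$.

\begin{lemma}[Cut-Set Bounds]\label{lem:cut}
$\mu_U\succeq1$, $\mu_D\succeq1$, and $\mu_U\mu_D(1-c^2)\succeq1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cut}.
\end{IEEEproof}

Define $\psi(t)=t\bigl(1+(\ln(1/t))_+\bigr)$, with $\psi(0)=0$.

\begin{lemma}[Correlation Bound]\label{lem:key}
Let $\Delta_U=\ln\mu_U$. There is a number $\Delta_D$ with $1\preceq e^{\Delta_D}\preceq\mu_D$ such that, for $\Delta=(\Delta_U+\Delta_D)_+$,
\begin{equation}\label{eq:key}
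c\preceq\kappa+81\,\psi(\Delta),\qquad \kappa\triangleq\sqrt{\theta\,(1-e^{\Delta_D}/\mu_D)_+}\,.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}, which uses the two lemmas of Appendix~\ref{app:aux}.
\end{IEEEproof}

The term $\kappa$ is the correlation carried by the plant state. It grows as the square root of the extra energy spent on it. The quantity $\Delta$ measures all other extra energy, and this buys a correlation of only $O(\Delta\ln(1/\Delta))$. Preloading meets \eqref{eq:key} with equality and $\Delta=0$.

\subsection{Proof of Theorem~\ref{thm:conv}}
\emph{Part 1.} We have $\sqrt{\rho p_Up_D}=\sqrt\chi\,p_{\min}$ and $(1-\rho)P\le p_U+p_D+1$. With $c\le1$ and $\mu_k\succeq1$, inequality \eqref{eq:power} gives $\mu_U+\mu_D-2\preceq\sqrt\chi(\mu_U+\mu_D)$. Since $\chi\le1/4$, it follows that $\sqrt{\mu_U\mu_D}\preceq2$. By the arithmetic--geometric mean inequality,
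\[
2\kappa\sqrt{\rho p_Up_D\mu_U\mu_D}\le\theta\rho p_U\mu_U+p_D(\mu_D-e^{\Delta_D})_+ .
\]
Put $\varepsilon=324\sqrt\chi\le3/4$. Substituting \eqref{eq:key} into \eqref{eq:power} yields
\begin{align*}
(1-\rho)P&\ge(1-\theta\rho)p_Ue^{\Delta_U}+p_De^{\Delta_D}-\varepsilon p_{\min}\psi(\Delta)-o(p_{\min})\\
&\ge(1-\theta\rho)p_U+p_D-p_{\min}\bigl(\varepsilon\psi(\Delta)-\tfrac34\Delta\bigr)-o(p_{\min}),
\end{align*}
where we used $e^t\ge1+t$ and $\rho\le\chi\le1/4$. The function $\varepsilon\psi(\Delta)-\frac34\Delta$ is nonpositive for $\Delta\ge1$. Its maximum on $[0,1]$ is $\varepsilon e^{-3/(4\varepsilon)}\le e^{-c_0/\sqrt\chi}$. This proves \eqref{eq:main}.

\emph{Part 2.} By Lemma~\ref{lem:cut}, $c^2\mu_U\mu_D\preceq\mu_U(\mu_D-1/\mu_U)$. The cross term in \eqref{eq:power} is therefore at most $\rho p_U\mu_U+p_D(\mu_D-1/\mu_U)+o(p_{\min})$, so
\[
(1-\rho)P\ge(1-\rho)p_U\mu_U+p_D/\mu_U-o(p_{\min}).
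\]
When $p_D\le(1-\rho)p_U$, the right side is nondecreasing in $\mu_U\ge1$. \hfill$\blacksquare$

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the closed forms for $a=5+6i$ and $\rho=0.5$, two values that appear in \cite{gan}. We take unit-norm channels and $\gamma_U=\gamma_D$. By uplink--downlink duality \cite{sb}, $P_{\rm bf}=2q$, where $q>0$ solves $q(1+(1-\rho)q)=\gamma_D(1+q)$. The saving of preloading over optimal beamforming is within one percentage point of its high-SNR value $\theta\eta_{\rm dpc}$. These parameters illustrate the scheme and lie outside the range of Theorem~\ref{thm:conv}.

\begin{table}[h]
\centering
\caption{Power needed for the same delay and variance}\label{tab}
\begin{tabular}{cccccc}
\toprule
$V/\sigma_w^2$ & $\gamma_D$ & $P_{\rm bf}$ & $P_{\rm pre}$ & Saving & $\theta\eta_{\rm dpc}$\\
\midrule
1.5 & 182.0 & 726.0 & 668.0 & 8.0\% & 8.3\%\\
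3 & 90.5 & 360.0 & 302.0 & 16.1\% & 16.7\%\\
10 & 66.8 & 265.1 & 207.1 & 21.9\% & 22.5\%\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
For a scalar plant with one downlink symbol per interval, ideal state reporting, and no CU feedback, the high-SNR JDCC boundary at bounded variance was determined to all orders in the channel correlation. A linear scheme attains it by storing future data in the plant state. The scheme recovers the fraction $1-\sigma_w^2/V$ of the saving of DPC against the data signal, which is the fraction of the state variance not due to the latest disturbance. The exact size of the remainder in \eqref{eq:main} is not determined here. The exact boundary also remains open at finite SNR, for strongly correlated channels, and for several symbols per interval.

\appendices

\section{Proof of Theorem~\ref{thm:pre}}\label{app:pre}
Use the seed to draw an i.i.d.\ $\CN(0,1)$ codebook. Let $s_{U,1},\dots,s_{U,N-1}$ be the codeword of $m$, and set $s_{U,n}=0$ for all other $n$. Define
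\[
g=\mathbf h_D^H\mathbf w_D,\quad g'=\mathbf h_D^H\mathbf w_U,\quad
V_0=\frac{1+\gamma}{1+\gamma-|a|^2},\quad F=\frac{\sqrt{V_0}\,\bar g}{1+\gamma},
\]
and the offset
\begin{equation}
d_n=Fg'\sum_{j\ge0}a^{-j}s_{U,n+j},\qquad n\ge1 .
\end{equation}
It satisfies $d_{n+1}=a(d_n-Fg's_{U,n})$. Put $\xi_0=x_0$ and $\xi_n=x_n-d_n$ for $n\ge1$. The actuator applies $u_n=-aFy_{D,n}$. The BS sends
\[
\mathbf s_0=\mathbf w_D\Bigl(\frac{\xi_0}{\sqrt{V_0}}-\frac{d_1}{aFg}\Bigr),\qquad
\mathbf s_n=\mathbf w_D\frac{\xi_n}{\sqrt{V_0}}+\mathbf w_Us_{U,n}\quad(n\ge1).
\]
Substitution gives, for every $n\ge0$,
\[
\xi_{n+1}=\frac{a}{1+\gamma}\,\xi_n-aFz_{D,n}+w_n .
\]
Thus $(\xi_n)$ is a stable Gaussian autoregression, independent of the codebook and the message. Its variance starts at $1$ and increases to the fixed point $V_0$. Consequently
\[
\E|x_n|^2\le V_0+\frac{|F|^2\iota}{1-|a|^{-2}},
\]
which is the variance in \eqref{eq:Vpre}. The power is at most $\|\mathbf w_D\|^2+\|\mathbf w_U\|^2$ for $n\ge1$ and is bounded for $n=0$.

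The CU observes its codeword in additive noise that is independent of the codebook and has empirical power tending to $1+|\mathbf h_U^H\mathbf w_D|^2$. A Gaussian codebook with nearest-neighbor decoding then achieves every rate below $\ln(1+\gamma_U)$ \cite{lap}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
Fano's inequality and the chain rule give
\begin{equation}\label{eq:fano}
\ln(1+\gamma_U)\preceq I(m;Y|K),\qquad \ln(1+\gamma_U)\preceq I(m;Y,Z|J,K).
\end{equation}
The first information is at most $h(Y)-n_U\preceq-n_U$, so $\mu_U\succeq1$.

We use the conditional entropy power inequality \cite{ct}: if $w\sim\CN(0,1)$ is independent of $(X,L)$, then
\begin{equation}\label{eq:epi}
e^{h(X+w|L)}\ge1+e^{h(X|L)} .
\end{equation}
Let $(L,O)$ be either $(J,Z)$ or $((m,J,K),(Y,Z))$. In both cases $L^+=(L,O)$ determines $u_T$. As in \cite{kh}, \eqref{eq:epi} gives
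\[
e^{h(x^+|L^+)}\ge1+|a|^2e^{h(x|L)-I(x;O|L)}.
\]
Up to errors that vanish as $N\to\infty$, we have $h(x^+|L^+)=h(x|L)\le\ln V$. Therefore
\[
I(x;O|L)\succeq\ln\frac{|a|^2V}{V-1}=\ln(1+\gamma_D).
\]
The first choice of $(L,O)$, with $I(x;Z|J)\preceq-n_D$, gives $\mu_D\succeq1$. Adding the bound for the second choice to the second inequality of \eqref{eq:fano} gives
\[
\ln(1+\gamma_U)+\ln(1+\gamma_D)\preceq h(Y,Z)-n_U-n_D .
\]
Finally, $h(Y,Z)\le h(Y)+h(Z-cY)\preceq\ln(1-c^2)$. \hfill$\blacksquare$

\section{Two Auxiliary Lemmas}\label{app:aux}
The first lemma says that an accurate estimate of the state reveals as much about the past as the state itself. It is in the spirit of the Wasserstein continuity of entropy \cite{pw}.

\begin{lemma}\label{lem:smooth}
Let $x=f+w$, where $f$ is a function of $W$, $w\sim\CN(0,1)$ is independent of $W$, and $\E|x|^2\le v$. Let $L$ be a function of $W$, and let $O$ be any random variable with $I(W;x,O|L)<\infty$. Suppose that some function $\hat x$ of $(L,O)$ satisfies $\E|x-\hat x|^2\le\epsilon^2$, where $0<\epsilon\le1$. Then
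\begin{equation}\label{eq:smooth}
I(W;x|L)-I(W;O|L)=I(W;x|L,O)-I(W;O|L,x)\le9v\epsilon .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The equality is the chain rule. For fixed $y\in\mathbb C$, define
\[
\Psi(y)=\ln\E\bigl[e^{2\langle y,f\rangle-|f|^2}\,\big|\,L\bigr],\qquad
\Lambda(y)=2\langle y,f\rangle-|f|^2-\Psi(y).
\]
Then $\E\Lambda(x)=I(W;x|L)$. Since $\E[e^{\Lambda(y)}|L]=1$ for every $y$, the Donsker--Varadhan inequality gives $\E\Lambda(\hat x)\le I(W;O|L)$.

The function $\Psi$ is convex and satisfies $-|y|^2-2\E[|f|^2|L]\le\Psi(y)\le|y|^2$, the lower bound by Jensen's inequality. Write $\hat x=x+\epsilon\zeta$, so that $\E|\zeta|^2\le1$. Convexity gives $\Psi(\hat x)-\Psi(x)\le\epsilon(\Psi(x+\zeta)-\Psi(x))$. Hence
\[
\E[\Lambda(x)-\Lambda(\hat x)]\le\epsilon\,\E\bigl[2|\zeta||f|+|x+\zeta|^2+|x|^2+2|f|^2\bigr]\le9v\epsilon,
\]
because $v\ge1$.
\end{IEEEproof}

Let $\omega(X|L)$ be the infimum of $\E|X-G|^2$ over couplings in which $G\sim\CN(0,1)$ is independent of $L$. Talagrand's inequality \cite{tal} bounds the squared Wasserstein distance of a law from $\CN(0,1)$ by its relative entropy with respect to $\CN(0,1)$. Applied conditionally on $L$, it gives
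\begin{equation}\label{eq:tal}
\omega(X|L)\le-h(X|L)\qquad\text{if }\E|X|^2=1 .
\end{equation}
Since $|G|^2$ is a unit exponential variable, every event $\mathcal B$ satisfies
\begin{equation}\label{eq:tail}
\E[|G|^2 1_{\mathcal B}]\le\psi(\Pr\mathcal B),\qquad
\E[|X|^2 1_{\mathcal B}]\le2\omega(X|L)+2\psi(\Pr\mathcal B).
\end{equation}

In the next lemma, it is essential that the departure from Gaussianity appears outside the square root.

\begin{lemma}\label{lem:corr}
If $\E|X_1|^2=\E|X_2|^2=1$, then
\[
\E\langle X_1,X_2\rangle\le\sqrt{1-e^{-I(X_1;X_2|L)}}+\omega(X_1|L)+\omega(X_2|L).
\]
\end{lemma}
\begin{IEEEproof}
Denote the square root by $t$. For $j=1,2$, generate $G_j\sim\CN(0,1)$, independent of $L$, from $(X_j,L)$, using separate randomness for each $j$. Put $\omega_j=\E|X_j-G_j|^2$.

Data processing gives $I(G_2;X_1,G_1)\le I(X_1;X_2|L)$. The error in estimating $G_2$ from $(X_1,G_1)$ therefore has mean square at least $1-t^2$, so $\E[G_2|X_1,G_1]$ has $L^2$ norm at most $t$. The same holds with the indices exchanged. Now use
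\[
\langle X_1,X_2\rangle=\langle X_1-\tfrac12G_1,G_2\rangle+\langle G_1,X_2-\tfrac12G_2\rangle+\langle X_1-G_1,X_2-G_2\rangle
\]
and $\E|X_j-\frac12G_j|^2=\frac14+\frac12\omega_j\le\frac14(1+\omega_j)^2$. The Cauchy--Schwarz inequality gives
\[
\E\langle X_1,X_2\rangle\le t\Bigl(1+\frac{\omega_1+\omega_2}2\Bigr)+\sqrt{\omega_1\omega_2}\le t+\omega_1+\omega_2 .
\]
Take the infimum over the couplings.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
We construct a pair $(Y^\circ,Z^\circ)$ that is close to $(Y^+,Z^+)$ outside an event of probability $O(\Delta)$, and whose dependence, given the actuator's history, passes through the plant state. We use the following facts.
\begin{itemize}
\item The function $\psi$ is continuous and nondecreasing, with $t\le\psi(t)$ and $\psi(3t)\le3\psi(t)$. Also $H(1_{\mathcal B})\le\psi(\Pr\mathcal B)$.
\item Two conditionally i.i.d.\ discrete variables differ with probability at most their conditional entropy, because $1-p\le-\ln p$.
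\item The estimate $-u_T/a$ of $x$ has mean-square error $(\E|x^+|^2-1)/|a|^2\preceq V/(1+\gamma_D)$, which tends to zero. The same holds one interval later. The right side of \eqref{eq:smooth} is thus $o(1)$ in every application below.
\end{itemize}

Let $[y]$ be the cell containing $y$ in a square grid of side $\ell$ in $\mathbb C$. Averaged over a uniform shift of the grid, $H([Z]\,|\,\mathbf s)$ depends only on the ratio of the noise variance to $\ell^2$. By dominated convergence it tends to zero with this ratio. The same is true for $Y^+$. The noise variances tend to zero because $\mu_k\succeq1$, so we can fix a shift with
\begin{equation}\label{eq:grid}
H([Z]\,|\,\mathbf s)+H([Y^+]\,|\,\mathbf s^+)\preceq0 .
\end{equation}

\subsection*{Step 1: The data signal is almost determined by the earlier history}
The history $W$ determines $\mathbf s_0,\dots,\mathbf s_{T-1}$, and the CU noise never enters the loop. Hence $K$ is independent of $(Y,Y^+,Z,Z^+)$ given $W$. For the same reason, the noises in $Y,Y^+$ are independent of $(W,\mathbf s,\mathbf s^+,Z,Z^+)$. By \eqref{eq:fano},
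\[
h(Y,Y^+|W)=h(Y,Y^+|W,K)\le h(Y|m,K)+h(Y^+|m,K^+)\preceq-2\ln(1+\gamma_U).
\]
Subtracting $2n_U$ gives
\begin{equation}\label{eq:cu}
I(\mathbf s,\mathbf s^+;Y,Y^+|W)\preceq2\Delta_U .
\end{equation}
With \eqref{eq:grid}, this yields $H([Y^+]\,|\,W)\preceq2\Delta_U$. Draw $Y^\circ$ from the law of $Y^+$ given $W$, using fresh randomness. Then
\begin{equation}\label{eq:Ymis}
\Pr([Y^\circ]\ne[Y^+])\preceq2\Delta_U .
\end{equation}

\subsection*{Step 2: Resampling the cell of the control signal}
Put
\[
d_Z=-h(Z|J)\succeq0,\quad H_0=H([Z]\,|\,x,J),\quad i=I(W;Z|x,J),\quad r=I(W;x|J,Z).
\]
Draw $Z''$ from the law of $Z$ given $(x,J)$, using fresh randomness. Let $\mathcal E=\{[Z'']\ne[Z]\}$, so that $\Pr\mathcal E\le H_0$. Define
\[
Z'=\begin{cases}Z&\text{outside }\mathcal E,\\ Z''&\text{on }\mathcal E,\end{cases}
\qquad J'=(J,Z'),\qquad r'=I(W;x|J'),\qquad \Delta_D=d_Z+i-r' .
\]
The event $\mathcal E$ is symmetric in $Z$ and $Z''$, which are i.i.d.\ given $(x,J)$. Hence $(x,J')$ has the same law as $(x,J^+)$.

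Condition on $(x,J)$. The cell $[Z']=[Z'']$ is then independent of $W$. Given $W$ and $[Z']=b$, the law of $Z'$ is
\[
P(b|W)\,P_{Z|W,b}+(1-P(b|W))\,P_{Z|b},
\]
where $b$ on the right stands for the event $[Z]=b$. By convexity, its relative entropy with respect to $P_{Z|b}$ is at most $P(b|W)D(P_{Z|W,b}\|P_{Z|b})$. Average over $W$, and sum over $b$ with the weights $P(b)\le1$. This gives
\[
I(W;Z'|x,J)\le I(W;Z\,|\,[Z],x,J)=i-H_0+H([Z]\,|\,\mathbf s)\preceq i-H_0 .
\]
Lemma~\ref{lem:smooth} with $(L,O)=(J,Z')$ now gives $r'\preceq i-H_0$. Therefore
\begin{equation}\label{eq:budget}
d_Z+H_0\preceq\Delta_D,
\end{equation}
and in particular $\Delta_D\succeq0$.

We also need to compare $r'$ with $r$. Conditioning on $1_{\mathcal E}$ changes a mutual information by at most $H(1_{\mathcal E})$. Splitting according to $\mathcal E$ thus gives
\begin{align*}
r'&\le H(1_{\mathcal E})+I(W;x|J,Z,1_{\mathcal E})+I(W;x|J,Z'',1_{\mathcal E})\\
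&\le3H(1_{\mathcal E})+r+I(W;x|J,Z'').
\end{align*}
The last term is $o(1)$ by Lemma~\ref{lem:smooth}, since $I(W;Z''|x,J)=0$. The same lemma with $O=Z$ gives $r\preceq i$. Hence
\begin{equation}\label{eq:orig}
0\preceq d_Z+i-r\preceq\Delta_D+3\psi(\Delta).
\end{equation}

\subsection*{Step 3: The disturbance limits what the plant can store}
We have $I(x;Z|J)=I(W,x;Z|J)-i=-d_Z-n_D-i$. Since $(x,J')$ and $(x,J^+)$ have the same law,
\[
h(x|W,Z')=h(x|J)-I(x;Z|J)-r'=h(x|J)+n_D+\Delta_D .
\]
Let $u'$ be the control that the actuator would compute from $J'$, and put $x'=ax+u'+w_T$. Then $(x',J')$ has the law of $(x^+,J^+)$ and equals it outside $\mathcal E$. By \eqref{eq:epi} and \eqref{eq:noise},
\[
e^{h(x'|W,Z')}\ge1+\theta\,e^{h(x|J)}e^{\Delta_D}/\mu_D .
\]
Up to errors that vanish as $N\to\infty$, we have $h(x'|J')=h(x|J)\le\ln V$. Dividing by $e^{h(x'|J')}$ gives
\begin{equation}\label{eq:store}
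e^{-I(W;x'|J')}\succeq1-\theta+\theta e^{\Delta_D}/\mu_D .
\end{equation}
The error in \eqref{eq:store} already vanishes as $N\to\infty$, while $\theta>0$ is fixed. The left side is at most one, so $e^{\Delta_D}\preceq\mu_D$. Moreover, $1-\kappa^2\ge1/V$ stays away from zero, and therefore
\begin{equation}\label{eq:Imod}
I(W;x'|J')\preceq-\ln(1-\kappa^2).
\end{equation}
The same calculation applies with $Z$ in place of $Z'$. It replaces $\Delta_D$ in \eqref{eq:store} by $d_Z+i-r\succeq0$, which lowers the right side by a factor of at most $e^{\Delta_D+o(1)}$. Thus
\begin{equation}\label{eq:Iorig}
I(W;x^+|J^+)\preceq-\ln(1-\kappa^2)+\Delta_D .
\end{equation}

\subsection*{Step 4: The actuator cannot predict the data signal}
If $c\le\kappa$, then \eqref{eq:key} holds. Assume from now on that $c>\kappa$. We bound $d_Y=-h(Y^+|J^+)$.

The chain rule gives $I(W;Z|J)-I(W;x|J)=i-r$. One interval later, this reads
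\[
I(W^+;Z^+|J^+)-I(W^+;x^+|J^+)=i-r+o(1).
\]
Lemma~\ref{lem:smooth}, applied to $W^+$ and $x^+$ with $L=(W,J^+)$ and $O=Z^+$, gives
\[
I(W^+;Z^+|W,J^+)-I(W^+;x^+|W,J^+)\succeq0 .
\]
Subtracting, we obtain $I(W;Z^+|J^+)\preceq I(W;x^+|J^+)+i-r$. By \eqref{eq:orig} and \eqref{eq:Iorig},
\begin{equation}\label{eq:hZ}
h(Z^+|W,Z)=h(Z^+|J^+)-I(W;Z^+|J^+)\succeq\ln(1-\kappa^2)-2\Delta_D-3\psi(\Delta).
\end{equation}
The independence properties of Step~1 and \eqref{eq:cu} give
\[
h(Z^+|m,J^+,K^+)\ge h(Z^+|W,Z,Y)\ge h(Z^+|W,Z)-I(\mathbf s;Y|W)\succeq h(Z^+|W,Z)-2\Delta_U .
\]
The second inequality of \eqref{eq:fano}, taken at time $T+1$, gives
\[
\ln(1+\gamma_U)\preceq h(Y^+,Z^+|J^+)-h(Z^+|m,J^+,K^+)-n_U .
\]
Combining the last three displays,
\[
h(Y^+,Z^+|J^+)\succeq\ln(1-\kappa^2)-3\Delta_U-2\Delta_D-3\psi(\Delta).
\]
On the other hand, $h(Y^+,Z^+|J^+)\le-d_Y+\ln\E|Z^+-cY^+|^2=-d_Y+\ln(1-c^2)$. Since $c>\kappa$, we conclude that
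\begin{equation}\label{eq:dY}
d_Y\preceq6\psi(\Delta).
\end{equation}

\subsection*{Step 5: Bounding the correlation}
Apply the conditional law of $Z^+$ given $(x^+,J^+)$ to the two arguments $(x',J')$ and $(x^+,J^+)$, using the same fresh randomness. Call the results $Z^\circ$ and $\tilde Z$. They agree outside $\mathcal E$, and $\Pr([\tilde Z]\ne[Z^+])\preceq H_0$. The pair $(Z^\circ,J')$ has the law of $(Z^+,J^+)$, and $Y^\circ$ has the law of $Y^+$. Given $J'$, the variables $Y^\circ-W-x'-Z^\circ$ form a Markov chain. Lemma~\ref{lem:corr}, with \eqref{eq:Imod}, \eqref{eq:tal}, and \eqref{eq:budget}, gives
\begin{equation}\label{eq:circ}
\E\langle Y^\circ,Z^\circ\rangle\preceq\kappa+\omega(Y^\circ|J')+\psi(\Delta).
\end{equation}

By \eqref{eq:tal}, there is $G\sim\CN(0,1)$ independent of $J^+$ with $\E|Y^+-G|^2\preceq d_Y$. The pair $(G,J')$ equals $(G,J^+)$ outside $\mathcal E$, so its law is within total variation $\Pr\mathcal E$ of the product of its marginals. A maximal coupling given $J'$ produces $G'\sim\CN(0,1)$, independent of $J'$, with $\Pr(G'\ne G)\le\Pr\mathcal E$. Let
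\[
\mathcal B=\mathcal E\cup\{[\tilde Z]\ne[Z^+]\}\cup\{[Y^\circ]\ne[Y^+]\}\cup\{G'\ne G\}.
\]
By \eqref{eq:Ymis} and \eqref{eq:budget}, $\Pr\mathcal B\preceq3H_0+2\Delta_U\preceq3\Delta$. Outside $\mathcal B$, both $|Y^\circ-Y^+|$ and $|Z^\circ-Z^+|$ are at most $\sqrt2\,\ell$.

Now apply \eqref{eq:tail}, with \eqref{eq:dY} and \eqref{eq:budget}. Up to $o(1)$, the second moment on $\mathcal B$ is at most $18\psi(\Delta)$ for each of $Y^+$ and $Y^\circ$. It is at most $8\psi(\Delta)$ for each of $Z^+$ and $Z^\circ$, and at most $3\psi(\Delta)$ for $G'$. It follows that
\begin{align*}
\omega(Y^\circ|J')&\le\E|Y^\circ-G'|^2\preceq2d_Y+2(18+3)\psi(\Delta)\preceq54\,\psi(\Delta),\\
c-\E\langle Y^\circ,Z^\circ\rangle&\preceq\tfrac12(18+18+8+8)\psi(\Delta)=26\,\psi(\Delta).
\end{align*}
Together with \eqref{eq:circ}, these give $c\preceq\kappa+81\psi(\Delta)$. \hfill$\blacksquare$

\end{document}
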